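# A Short Proof of the Average Cost Policy Improvement Bound Using Eigenvector Expansion

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Policy improvement bounds are the main theoretical support for trust region methods in reinforcement learning [6, 10, 11]. Such a bound compares the true change in performance with a surrogate objective that can be estimated by simulating the current policy. In queueing control the performance measure is usually the long-run average cost, while the surrogate is often built from discounted quantities.

One line of work uses discounting on both sides of the comparison. It starts with [6, 10]. In [1] the bound is extended to an arbitrary function $f$ in place of the value function, with an averaged total variation distance between the policies.

A second line of work compares the average cost with an undiscounted surrogate [4, 14]. The bounds in [3, 8] cover both settings, but in each of them the objective and the surrogate use the same criterion.

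Gluzman [5, Theorem 1] treats the mixed case of an average cost objective and a discounted surrogate. The only proof of this theorem that we know is the original one. It applies the discounted bound of [1] from every initial state and averages over the stationary distribution. It then returns to the average cost through a spectral formula from [2] and a perturbation identity for stationary distributions [7]. The short argument of [3] could replace the first of these steps when $f$ is the value function, but the other steps would remain.

In this paper we compute the error of the surrogate directly. The surrogate depends on $f$ only through a single row vector $r$. Along an eigenvector of the new transition matrix with eigenvalue $\lambda\ne1$, the average cost weights $r$ by $1/(1-\lambda)$, and discounting by $\beta$ weights it by $\beta/(1-\beta\lambda)$. The theorem comes from subtracting the two weights:

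$$
\frac1{1-\lambda}-\frac{\beta}{1-\beta\lambda}=\frac{1}{1-\lambda}\cdot\frac{1-\beta}{1-\beta\lambda}. \tag{1.1}
$$

Section 3.1 states the theorem. Sections 3.2 and 3.3 compare the statement and the proof with those in [5]. The complete proof is in Section 6.1.

Our contributions are as follows:

1. We prove the theorem of [5] for every $f$, in both directions and with its original constants. The proof invokes no outside lemma. It needs neither discounted state distributions nor a bound on the distance between stationary distributions.
2. The same lines cover repeated eigenvalues, periodic chains, action-dependent costs, and both conventions for the matrix norm $\|\cdot\|_1$. They also give smaller constants.
3. The statement printed in [5] has two misprints: reversed inequality signs and a missing absolute value. A two-state example shows that both have to be corrected.

## 2 Control of Markov decision processes

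We begin with a small example and then fix the general notation.

### 2.1 The two-state example

The states and the actions are $-1$ and $1$. Action $a$ moves the system to state $a$, and a step spent in state $x$ costs $x$. In both states, the current policy $\pi$ chooses action $1$ with probability $3/4$, and the new policy $\pi'$ chooses it with probability $1/2$. The update lowers the average cost from $1/2$ to $0$. We return to this example in Section 4.

### 2.2 General formulation

We consider a Markov decision process with a state space $X$ of finite size $n\ge2$, a finite action space $A$, a cost $g(x,a)$ and transition probabilities $P(y|x,a)$. A stationary randomized policy $\pi$ has transition matrix and cost vector

$$
P_\pi(x,y)=\sum_{a}\pi(a|x)P(y|x,a),\qquad g_\pi(x)=\sum_a\pi(a|x)g(x,a).
$$

We write $\mu_\pi$ for a stationary distribution of $P_\pi$. Distributions are row vectors and functions on $X$ are column vectors.

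For a matrix, $\|\cdot\|_2$ is the spectral norm. The norm $\|\cdot\|_1$ may be read as either the largest absolute row sum or the largest absolute column sum. Both are operator norms on $\mathbb C^n$, so both bound the modulus of every eigenvalue. We use no other property of $\|\cdot\|_1$ for matrices.

## 3 Eigenvector approach to policy improvement

### 3.1 Improvement bound for the average cost objective

Fix a discount factor $\beta\in[0,1)$.

**Definition 1.** The long-run average cost of $\pi$ is $\eta_\pi=\mu_\pi g_\pi$.

**Definition 2.** The discounted value function $V^\beta_\pi$ is the unique solution of $V=g_\pi+\beta P_\pi V$. The discounted advantage function is

$$
A^\beta_\pi(x,a)=g(x,a)+\beta\sum_yP(y|x,a)V_\pi^\beta(y)-V^\beta_\pi(x).
$$

The following theorem is proved in Section 6.1.

**Theorem 1** (Gluzman [5]). *Let $f:X\to\mathbb R$, and let $\pi,\pi'$ be policies such that $P_{\pi'}$ is diagonalizable over $\mathbb C$ and has $1$ as a simple eigenvalue. Introduce*

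- *the temporal difference and the bound on its mean,*

$$
\delta_f(x,a,y)=g(x,a)+\beta f(y)-f(x),\qquad 
\epsilon_f^{\pi'}=\max_{x}\Big|\mathop{\mathbb E}_{\substack{a\sim\pi'(\cdot|x)\\ y\sim P(\cdot|x,a)}}\delta_f(x,a,y)\Big|; \tag{3.1}
$$

- *the constant*

$$
a_{\pi'}=\kappa_2(S)\,\frac{1-\beta}{1-\beta|\lambda_2|}\,\|D\|_1, \tag{3.2}
$$

  *where*
  - *$\lambda_1=1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $P_{\pi'}$, with $1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$;*
  - *$S=(s_1,\dots,s_n)$ is a corresponding basis of right eigenvectors, and $\kappa_2(S)=\|S\|_2\|S^{-1}\|_2$;*
  - *$D=(I-P_{\pi'}+\Omega)^{-1}-\Omega$ is the deviation matrix, and every row of $\Omega$ is $\mu_{\pi'}$;*

- *the surrogate objective*

$$
L_{\pi,f}(\pi')=\sum_{x,a,y}\mu_\pi(x)\big[\pi'(a|x)-\pi(a|x)\big]P(y|x,a)\,\delta_f(x,a,y); \tag{3.3}
$$

- *the averaged total variation distance*

$$
\Delta=\frac12\sum_{x,a}\mu_\pi(x)\,\big|\pi'(a|x)-\pi(a|x)\big|. \tag{3.4}
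$$

*Then*

$$
\big|\eta_{\pi'}-\eta_\pi-L_{\pi,f}(\pi')\big|\le 2\Big(\frac{\beta}{1-\beta}\,\epsilon_f^{\pi'}+\|g_{\pi'}\|_2\,a_{\pi'}\Big)\Delta. \tag{3.5}
$$

*For $f=V_\pi^\beta$, one may replace $\delta_f(x,a,y)$ by $A_\pi^\beta(x,a)$ in both $\epsilon_f^{\pi'}$ and $L_{\pi,f}(\pi')$.*

The theorem bounds $\eta_{\pi'}-\eta_\pi$ from above by the surrogate plus a penalty, and both vanish at $\pi'=\pi$. Consider a family of policies that satisfy the hypothesis and that includes $\pi$. A minimizer of the upper bound over this family has $\eta_{\pi'}\le\eta_\pi$. This is the monotonic improvement guarantee of [5].

The proof also gives a sharper bound. Write $\operatorname{sp}(v)=\max_xv(x)-\min_xv(x)$.

**Corollary 1.** *The right side of (3.5) can be replaced by*

$$
\Big(\frac{\beta}{1-\beta}\operatorname{sp}(g_{\pi'}+\beta P_{\pi'}f-f)+\sqrt2\,\|g_{\pi'}\|_2\,\kappa_2(S)\max_{i\ge2}\frac{1-\beta}{|1-\lambda_i|\,|1-\beta\lambda_i|}\Big)\Delta. \tag{3.6}
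$$

### 3.2 Relation to the original statement

Theorem 1 contains all of [5, Theorem 1], once the misprints are corrected. We list the differences in presentation.

- **Hypothesis.** Our condition on $P_{\pi'}$ is necessary for $a_{\pi'}$ to be defined. The matrix $S^{-1}$ exists only if $P_{\pi'}$ is diagonalizable. If the eigenvalue $1$ were repeated, its eigenspace would contain some $v\neq0$ with $\mu_{\pi'}v=0$, and $I-P_{\pi'}+\Omega$ would be singular. The proof in [5] assumes more, namely distinct eigenvalues and $|\lambda_2|<1$.
- **Cost.** The theorem in [5] is written for a cost $g(x)$, in which case $g_{\pi'}=g$. For a cost $g(x,a)$ we have $|g_{\pi'}(x)|\le\max_a|g(x,a)|$. Thus $\|g_{\pi'}\|_2\le\|g\|_2$, and (3.5) again holds with $\|g\|_2$.
- **Surrogate.** In [5] the sum (3.3) is written as an expectation under $\pi$ with weight $\pi'(a|x)/\pi(a|x)-1$. The two forms agree whenever the ratio is defined.
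- **Misprints.** Let $D^\pm$ denote the surrogate plus or minus the penalty. Then (3.5) reads $D^-\le\eta_{\pi'}-\eta_\pi\le D^+$. Formula (3.10) of [5] has these signs reversed, although (3.11) there has the correct direction. Formula (3.6) of [5] omits the absolute value in $\epsilon_f^{\pi'}$, although the proof uses the supremum norm, see [5, (6.36)].

### 3.3 Relation to the original proof

Table 1 shows what becomes of each part of the original argument.

| Part of the proof in [5] | What it relies on | In this paper |
|---|---|---|
| Discounted improvement bound (Lemma 2) | Discounted state distributions and their perturbation [1, Lemmas 2, 3] | The one-line estimate (6.5) |
| Passage from discounted to stationary averages (Theorems 3, 5) | [13, Section 10.4] | Not needed |
| Spectral form of the value function (Theorem 4) | [2, Theorem 3] | Written down and checked directly |
| Distance between stationary distributions (Theorem 4) | Perturbation identity [7] and [1, Lemma 3] | The eigenvector relations (6.3) |

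Table 1: The original proof and the present one.

The individual tools we use are known:

- The estimate $\|r\|_1\le2\Delta$ appears inside the proof of [1, Lemma 3].
- The first relation in (6.3) is Schweitzer's perturbation formula [12] restricted to one eigenvector.
- Inequality (6.5) is the standard Bellman residual estimate [9].
- Expanding the value function in eigenvectors, at the price of $\kappa_2(S)$, is the idea of Baxter and Bartlett [2] that [5] also uses. Their Proposition 1 is an infinitesimal analogue of (6.4) with $f=V^\beta_{\pi'}$.

The second term of our identity (6.4) is the quantity estimated in [5, Theorem 4]. The simplification comes from two observations. First, the rest of the error is exactly $\beta r(V^\beta_{\pi'}-f)$, so the theory of discounted policy improvement is unnecessary. Second, the change of stationary distribution can be computed in the same eigenbasis as the value function, so $D$ enters only through its eigenvalues.

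## 4 Results for the two-state example

In the example of Section 2.1 we have

$$
V_\pi^\beta(x)=x+\frac{\beta}{2(1-\beta)},\qquad A_\pi^\beta(x,a)=\beta\Big(a-\frac12\Big).
$$

Take $f=V_\pi^\beta$. The mean advantage under $\pi'$ is $-\beta/2$ in both states, and

$$
\eta_{\pi'}-\eta_\pi=-\frac12,\qquad L_{\pi,f}(\pi')=-\frac\beta2,\qquad \Delta=\frac14,\qquad \|g_{\pi'}\|_2=\sqrt2 .
$$

All entries of $P_{\pi'}$ equal $1/2$. Hence $\lambda_2=0$, $D=I-P_{\pi'}$, and $\|D\|_1=1$ in both conventions. Orthonormal eigenvectors give $\kappa_2(S)=1$, so $a_{\pi'}=1-\beta$. The penalty is therefore

$$
\frac{1-\beta}{\sqrt2}\pm\frac{\beta^2}{4(1-\beta)},
$$

with the plus sign if $\epsilon_f^{\pi'}$ includes the absolute value and the minus sign if it does not. We draw three conclusions.

1. At $\beta=1/2$ the penalty is positive with either sign. Then $D^-<D^+$, so the inequality signs printed in [5, (3.10)] cannot hold.
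2. At $\beta=9/10$, the upper bound without the absolute value would assert $-0.5\le-2.40\ldots$. So the absolute value is necessary, even for $f=V_\pi^\beta$.
3. For every $\beta$, the left side of (3.5) and the expression (3.6) both equal $(1-\beta)/2$. So the bound of Corollary 1 is attained.

## 5 Conclusion

We have written the error of the discounted surrogate as an exact sum of two terms. One measures the distance from $f$ to the value function of the new policy. The other is the bias due to discounting, which (1.1) gives one eigenvalue at a time. One elementary norm estimate for each term yields the theorem of [5].

Like the original theorem, our result concerns finite state spaces. Queueing networks with unbounded buffers need further assumptions, such as the drift conditions in [4].

## 6 Appendix

### 6.1 Proofs

*Proof of Theorem 1.* Write $\mu=\mu_\pi$, $\mu'=\mu_{\pi'}$, $P'=P_{\pi'}$ and $g'=g_{\pi'}$. Since $\mu P_\pi=\mu$, we can define

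$$
r=\mu(P'-P_\pi)=\mu(P'-I).
$$

The entries of this row vector are $r(y)=\sum_{x,a}\mu(x)[\pi'(a|x)-\pi(a|x)]P(y|x,a)$, so

$$
\|r\|_2\le\|r\|_1\le2\Delta. \tag{6.1}
$$

The three summands of $\delta_f$ contribute $\mu g'-\eta_\pi$, $\beta rf$ and $0$ to (3.3). Hence

$$
\eta_{\pi'}-\eta_\pi-L_{\pi,f}(\pi')=(\mu'-\mu)g'-\beta rf. \tag{6.2}
$$

*The identity.* The eigenvector $s_1$ is constant, so $(\mu'-\mu)s_1=rs_1=0$. Let $i\ge2$. Then $\mu's_i=\mu'P's_i=\lambda_i\mu's_i$ forces $\mu's_i=0$, and thus $\Omega s_i=0$. Also $rs_i=(\lambda_i-1)\mu s_i$. Therefore

$$
(\mu'-\mu)s_i=\frac{rs_i}{1-\lambda_i},\qquad Ds_i=\frac{s_i}{1-\lambda_i}. \tag{6.3}
$$

Expand $g'=\sum_ic_is_i$, where $c=S^{-1}g'$, and put $V=\sum_i c_is_i/(1-\beta\lambda_i)$. Comparing coefficients shows that $V=g'+\beta P'V$. Add and subtract $\beta rV$ in (6.2) and use (6.3) to get

$$
\eta_{\pi'}-\eta_\pi-L_{\pi,f}(\pi')=\beta r(V-f)+rS\operatorname{diag}(0,\theta_2,\dots,\theta_n)S^{-1}g', \tag{6.4}
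$$

where $\theta_i=\dfrac1{1-\lambda_i}-\dfrac\beta{1-\beta\lambda_i}$.

*The first term.* We have $V-f=(g'+\beta P'f-f)+\beta P'(V-f)$. The first bracket has supremum norm $\epsilon_f^{\pi'}$ and $P'$ is stochastic, so

$$
\|V-f\|_\infty\le\frac{\epsilon_f^{\pi'}}{1-\beta}. \tag{6.5}
$$

Thus the first term of (6.4) has modulus at most $\|r\|_1\frac{\beta}{1-\beta}\epsilon_f^{\pi'}$.

*The second term.* By (6.3), $1/(1-\lambda_i)$ is an eigenvalue of $D$, so its modulus is at most $\|D\|_1$. By (1.1),

$$
|\theta_i|=\frac{1-\beta}{|1-\lambda_i|\,|1-\beta\lambda_i|}\le\|D\|_1\frac{1-\beta}{1-\beta|\lambda_2|}.
$$

Thus the second term of (6.4) has modulus at most

$$
\|r\|_2\,\kappa_2(S)\max_{i\ge2}|\theta_i|\,\|g'\|_2\le\|r\|_2\,a_{\pi'}\|g'\|_2. \tag{6.6}
$$

Adding the two estimates and applying (6.1) proves (3.5). The last assertion holds because, for $f=V_\pi^\beta$, Definition 2 gives $\sum_yP(y|x,a)\delta_f(x,a,y)=A_\pi^\beta(x,a)$. □

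*Proof of Corollary 1.* Adding a constant $k$ to $f$ leaves (6.2) unchanged and shifts $g'+\beta P'f-f$ by $-(1-\beta)k$. Choose $k$ so that the maximum and minimum of this vector sum to zero. Then $2\epsilon_f^{\pi'}=\operatorname{sp}(g'+\beta P'f-f)$, which gives the first term of (3.6).

The entries of $r$ sum to zero, so by (6.1) its positive and negative parts each have $\ell_1$ norm at most $\Delta$. Their supports are disjoint, hence $\|r\|_2\le\sqrt2\,\Delta$. The left side of (6.6) now gives the second term of (3.6). □
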